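# Local Updates for Distributed Variational Inequalities with Non-Unique Solutions: Optimal Communication and the Limits of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates solve $\mu$-quasi-strongly monotone, $\ell$-star-cocoercive distributed variational inequality problems (VIPs) in $\mathcal O(\sqrt\kappa\ln\frac1\epsilon)$ communication rounds, where $\kappa=\ell/\mu$. This guarantee assumes a unique solution. We show that the assumption cannot be dropped, and we determine the rate without it.

We allow a closed convex solution set on which each client operator is constant, and we measure quasi-strong monotonicity toward the nearest solution. If each of the $n$ clients is star-cocoercive around every solution, the optimal number of rounds is $\Theta(\min\{\sqrt{n\kappa},\kappa^{2/3}\}\ln\frac1\epsilon)$. If star-cocoercivity holds only around the nearest solution, it is $\Theta(\kappa\ln\frac1\epsilon)$, so local updates give no acceleration.

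These results concern exact operator evaluations, $n\ge2$, sufficiently large $\kappa$, and unrestricted dimension. The lower bounds hold for all randomized algorithms, with unlimited messages and any dimension-independent number of local steps.

## 1 Introduction

In federated learning, exchanging a model usually costs much more than updating it locally. A central question is therefore how many communication rounds local computation can save. For games and minimax problems, it is natural to ask this about the distributed VIP

$$
\text{find } z\in\mathbb R^d \text{ with } F(z)=\frac1n\sum_{i=1}^n f_i(z)=0, \tag{1}
$$

where only client $i$ can evaluate $f_i$.

Zhang, Choudhury, Stich and Loizou (2024) extended ProxSkip (Mishchenko et al., 2022) to non-monotone problems of this form. With exact evaluations, their method needs $\mathcal O(\sqrt\kappa\ln\frac1\epsilon)$ rounds on arbitrarily heterogeneous data. Distributed gradient descent-ascent (GDA) needs $\mathcal O(\kappa\ln\frac1\epsilon)$. Throughout, $\kappa=\ell/\mu$, which corresponds to the square of the condition number in their tables.

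The two guarantees have different hypotheses. The theory of GDA permits many solutions and compares each iterate with the nearest one (Beznosikov et al., 2023). The accelerated theory requires a single solution. The difficulty is that clients drift apart between rounds and acquire different nearest solutions, while their control variates cancel only against a common point. We prove that no algorithm avoids this difficulty.

### 1.1 Main Contributions

The following statements hold in the setting of Section 2, for $\kappa$ above an absolute constant.

- **A new optimal rate.** Under star-cocoercivity around every solution, the round complexity is governed by $\min\{\sqrt{n\kappa},\kappa^{2/3}\}$. It grows with the number of clients until $n\approx\kappa^{1/3}$, even though all clients participate in every round.

- **Complete loss of acceleration.** Under star-cocoercivity around the nearest solution only, GDA without local updates is optimal up to constants.

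- **A sharp threshold.** In the latter setting, let the solution set have diameter $\Delta$. Acceleration is possible down to squared distance of order $\kappa\Delta^2$, and no further. A solution set about $\sqrt\kappa$ times smaller than the requested distance can thus already prevent it.

- **A unified analysis.** One deterministic local method, followed by GDA where needed, gives all upper bounds. One family of $\ell$-Lipschitz operators with polytope solution sets gives all lower bounds.

**Table 1.** Rounds needed for squared distance $\epsilon$ to the solution set, omitting the factor $\ln\frac1\epsilon$.

| Setting | Earlier lower bound | Earlier upper bound | This work |
|---|---|---|---|
| Unique solution | $\sqrt\kappa$ | $\sqrt\kappa$ | recovered |
| Star-cocoercive around every solution | $\sqrt\kappa$ | $\kappa$ | $\Theta(\min\{\sqrt{n\kappa},\kappa^{2/3}\})$ |
| Star-cocoercive around the nearest solution | $\sqrt\kappa$ | $\kappa$ | $\Theta(\kappa)$ |

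## 2 Technical Preliminaries

### 2.1 Main Assumptions

Let $n\ge2$, $0<\mu\le\ell$ and $Z^*=\{z:F(z)=0\}$. We write $P$ for the projection onto $Z^*$ and $\delta(x)=\|x-Px\|$.

**Assumption 1 (Nearest solution).** The set $Z^*$ is nonempty, closed and convex, and each $f_i$ has a constant value $h_i^*$ on it. For all $i$ and $x$,

$$
\langle f_i(x)-h_i^*,x-Px\rangle\ge\mu\,\delta(x)^2,\qquad
\langle f_i(x)-h_i^*,x-Px\rangle\ge\tfrac1\ell\|f_i(x)-h_i^*\|^2. \tag{2}
$$

**Assumption 2 (Every solution).** Assumption 1 holds, and the second inequality in (2) remains true when $Px$ is replaced by any $y\in Z^*$.

If $Z^*$ is a singleton, both reduce to the federated assumption of Zhang et al. (2024) with exact evaluations. Neither restricts heterogeneity, since the $h_i^*$ can be any vectors that sum to zero.

Two other natural extensions force uniqueness, so they give nothing new.

The first is quasi-strong monotonicity around every solution. Applying it to two solutions and summing over clients shows that they coincide.

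The second is the nearest-solution condition in the consensus reformulation:

$$
\sum_i\langle f_i(x_i)-f_i(y),x_i-y\rangle\ge\mu\sum_i\|x_i-y\|^2,\qquad y=P\Big(\frac1n\sum_i x_i\Big).
$$

Give a solution $z$ to one client and a solution $z'$ to the others. The $n$ resulting left-hand sides sum to zero, so $z=y=z'$.

### 2.2 Algorithms and Minimax Error

An *$N$-round algorithm* is defined in every dimension and has an arbitrary finite budget $T$ that does not depend on the dimension. In each round, every client evaluates its own operator at up to $T$ adaptively chosen points. The clients then share everything they have seen. After round $N$ they output a point $\hat z$. Shared randomness is allowed, and there is no linear-span restriction.

For a class of problems with $\delta(0)\le D$, the minimax error is

$$
\inf_{\text{algorithm}}\ \sup_{\text{dimension, problem}}\ \mathbb E\,\delta(\hat z)^2 .
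$$

We denote it by $\mathcal E_2(N)$ under Assumption 2. Under Assumption 1 with $\operatorname{diam}Z^*\le\Delta$, where $\Delta\in[0,\infty]$, we denote it by $\mathcal E_1(N,\Delta)$.

## 3 General Framework: Anchored Local GDA

Algorithm 1 combines control variates with a pull toward the server model. It is an inexact form of the method of partial inverses (Spingarn, 1983), with an extragradient correction as in Solodov and Svaiter (1999). The new part is its analysis against a moving solution.

> **Algorithm 1 (Anchored Local GDA).** Input: $z_0$ and $\sigma_*\ge1$.
>
> Use one round to set $h_i=f_i(z_0)-F(z_0)$. Then, for $r=0,1,\dots$:
>
> 1. Set $\sigma=\sigma_r=\min\{1+r/20,\sigma_*\}$, $\tau=\sigma/\ell$, $K=\lceil32\sigma\rceil$ and $\alpha=4/K$.
> 2. Each client starts from $x_{i,0}=z_r$ and computes, for $0\le k<K$,
> $$x_{i,k+1}=x_{i,k}-\alpha\big[\tau(f_i(x_{i,k})-h_i)+x_{i,k}-z_r\big].$$
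> 3. Each client sends $\tilde x_i=\frac1K\sum_{k<K}x_{i,k}$ and $\tilde f_i=\frac1K\sum_{k<K}f_i(x_{i,k})$.
> 4. Set $z_{r+1}=z_r-\frac\tau n\sum_i\tilde f_i$ and $h_i\leftarrow h_i-\frac1\tau\big(\tilde x_i-\frac1n\sum_j\tilde x_j\big)$.

### 3.1 Convergence of Anchored Local GDA

Fix a round and write $z=z_r$. Let $\mathbb A$ denote the average over clients $i$ and steps $k<K$, and let a tilde denote the average over $k$ alone. For $x=x_{i,k}$, put

$$
G=\tau(f_i(x)-h_i^*),\qquad v=\tau(h_i-h_i^*),\qquad u=x-z,\qquad q=G-v+u .
$$

A local step is then $x\mapsto x-\alpha q$. Define

$$
\mathcal G=\mathbb A\|G\|^2,\qquad \mathcal S=\mathbb A\|u\|^2,\qquad \mathcal R=\mathbb A\|\tilde q\|^2,\qquad \mathcal D=\mathbb A\,\delta(x)^2 .
$$

The round is *$(\nu,E)$-admissible*, for $\nu,E\ge0$, if some $y\in Z^*$ satisfies

$$
\|z-y\|^2-2\,\mathbb A\langle G,x-y\rangle\le\delta(z)^2-\frac{\mathcal G}{2\sigma}-\nu\mathcal D+\frac{\mathcal S+\mathcal R}4+E. \tag{3}
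$$

**Theorem 1 (Convergence of Anchored Local GDA).** Let Assumption 1 hold. Suppose that every round is $(0,E)$-admissible and that every round with $\sigma=\sigma_*$ is $(\frac1{5\sigma_*},E)$-admissible. Then

$$
\delta(z_r)^2\le13\,\delta(z_0)^2e^{-r/(11\sigma_*)}+30\,\sigma_*E .
$$

### 3.2 Special Cases of the General Analysis

**Lemma 2.** Every round is admissible with the following parameters.

1. Under Assumption 1 with $\operatorname{diam}Z^*\le\Delta<\infty$: $\nu=\sigma/\kappa$ and $E=2\sigma\Delta^2$.
2. Under Assumption 2: $\nu=\sqrt\sigma/(2\kappa)$ and $E=0$.
3. Under Assumption 2: $\nu=\sigma/(5n\kappa)$ and $E=0$.

In the three cases, $\nu\ge1/(5\sigma)$ holds at $\sigma=\sqrt\kappa$, $\kappa^{2/3}$ and $\sqrt{n\kappa}$, respectively. Theorem 1 therefore gives two corollaries.

**Corollary 3 (Every solution).** Under Assumption 2, take $\sigma_*=\min\{\sqrt{n\kappa},\kappa^{2/3}\}$. Then

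$$
\delta(z_r)^2\le13\,\delta(z_0)^2e^{-r/(11\sigma_*)} .
$$

**Corollary 4 (Nearest solution).** Under Assumption 1 with $\operatorname{diam}Z^*\le\Delta<\infty$, take $\sigma_*=\sqrt\kappa$. Then

$$
\delta(z_r)^2\le13\,\delta(z_0)^2e^{-r/(11\sqrt\kappa)}+60\,\kappa\Delta^2 .
$$

To get below the floor in Corollary 4, one can switch to GDA, which multiplies $\delta^2$ by at most $1-1/\kappa$ per round (Lemma 7).

## 4 Optimal Communication Complexity

**Theorem 5 (Minimax rates).** There are absolute constants $c,C,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$, $n\ge2$, $N\ge1$ and $D>0$.

(a) With $\sigma_*=\min\{\sqrt{n\kappa},\kappa^{2/3}\}$,

$$
cD^2e^{-CN/\sigma_*}\le\mathcal E_2(N)\le CD^2e^{-cN/\sigma_*} .
$$

(b) Let $\Delta\in[0,\infty]$ and $\Phi(t)=D^2e^{-t/\sqrt\kappa}+\min\{D^2,\kappa\Delta^2\}\,e^{-t/\kappa}$. Then

$$
c\,\Phi(CN)\le\mathcal E_1(N,\Delta)\le C\,\Phi(cN).
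$$

The lower bounds hold even when every $f_i$ is $\ell$-Lipschitz and $Z^*$ is a polytope.

**Idea of the construction.** The solutions lie at the end of a chain of $m$ levels. In each round, a client can discover only one new direction in the current level. Its optimal value $h_i^*$ has a component of size $\eta$ that stays hidden throughout the chain.

The solution set is a small polytope with one vertex for each level and client. Once a client has used its direction, the nearest solution becomes the corresponding vertex, which is tilted along the hidden component of $h_i^*$. This tilt contributes order $\eta$ to the inner product in (2) while revealing nothing. The squared distance is of order $m$, so $\mu\approx\eta/m$ with $\ell\approx1$.

Under Assumption 1 we can take $\eta$ constant, which gives $m\approx\kappa$. Under Assumption 2, cocoercivity must also hold around the other clients' vertices, where the margin is only of order $1/m$. This requires $\eta^2\lesssim1/m$ and $\eta/n\lesssim1/m$, which gives $m\approx\min\{\kappa^{2/3},\sqrt{n\kappa}\}$.

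**Comparison with Literature.** The round lower bounds of Arjevani and Shamir (2015) and Beznosikov et al. (2020) have order $\sqrt\kappa\ln\frac1\epsilon$ in our notation and apply to span-type methods. Their instances have unique solutions, for which the guarantee of Zhang et al. (2024) rules out anything larger.

Guille-Escuret et al. (2022) showed that gradient descent is optimal under closely related nearest-solution conditions. Their bound counts operator evaluations and also uses a unique solution, so it does not prevent acceleration of communication. To our knowledge, the best earlier upper bound under either of our assumptions was that of GDA.

**Scope.** The constants are large and have not been optimized. We do not claim that the hard operators are monotone, or that the $\mathcal O(\sigma_*)$ local steps per round in Corollary 3 are necessary.

# Supplementary Material

Appendix A gives further context, and Appendix B collects two elementary lemmas. Appendix C proves the upper bounds, and Appendix D proves the lower bounds.

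## A Further Related Work

**Local methods.** Control variates of the kind used here appear in SCAFFOLD (Karimireddy et al., 2020) and ProxSkip. Sadiev et al. (2022) obtained acceleration by treating local steps as inexact proximal steps. The increasing parameter $\sigma_r$ follows the idea of Chambolle and Pock (2011).

**Lower bounds.** Splitting a chain among clients is the approach of Arjevani and Shamir (2015). Hiding a chain by a random isometry is standard (Carmon et al., 2020; Woodworth et al., 2021). Our new ingredient is the polytope, which lets one hidden vector be reused for many rounds.

Bai et al. (2024) proved non-accelerated communication bounds under a Polyak–Łojasiewicz condition on the average objective, whereas (2) constrains every client. Novoselov et al. (2026) and Dvinskikh et al. (2026) give lower bounds for federated monotone VIPs with stochastic oracles.

## B Useful Lemmas

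**Lemma 6.** For all $x$ and $z$,

$$
\|z-Px\|^2\le\delta(z)^2+\|x-z\|^2 .
$$

For any points $x_0=z,x_1,\dots,x_K$,

$$
\sum_{k<K}\langle x_{k+1}-x_k,Px_k-Pz\rangle\le\tfrac12\|x_K-z\|^2 .
$$

*Proof.* Put $b=Pz-Px$. Since $\langle x-Px,b\rangle\le0$,

$$
\|z-Px\|^2-\delta(z)^2=2\langle z-Px,b\rangle-\|b\|^2\le2\langle z-x,b\rangle-\|b\|^2\le\|x-z\|^2 .
$$

For the second claim, let $\phi(x)=\max_{y\in Z^*}\{\langle y-Pz,x\rangle-\frac12\|y\|^2\}$. This function is convex. Its gradient $Px-Pz$ is 1-Lipschitz and vanishes at $z$. Hence the sum is at most $\phi(x_K)-\phi(z)\le\frac12\|x_K-z\|^2$. ∎

**Lemma 7 (GDA).** Under Assumption 1, $\delta(z-F(z)/\ell)^2\le(1-1/\kappa)\,\delta(z)^2$.

*Proof.* Averaging (2) and applying Jensen's inequality gives

$$
2\langle F(z),z-Pz\rangle\ge\mu\,\delta(z)^2+\|F(z)\|^2/\ell .
$$

Substitute this into the expansion of $\|z-F(z)/\ell-Pz\|^2$. ∎

## C Proofs of the Convergence Results

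### C.1 Proof of Theorem 1

The updates preserve $\sum_ih_i=0$, so $\mathbb Av=0$. Keeping the current value of $\tau$, they read

$$
z^+=z-\mathbb AG,\qquad v^+=v-(\tilde u-\mathbb Au).
$$

Expand the squares and use $G-v=q-u$. For every $y$,

$$
\begin{aligned}
\|z^+-y\|^2+\mathbb A\|v^+\|^2={}&\|z-y\|^2+\mathbb A\|v\|^2-2\,\mathbb A\langle G,x-y\rangle\\
&+2\,\mathbb A\langle q,u\rangle-2\mathcal S+\|\mathbb AG\|^2+\mathbb A\|\tilde u-\mathbb Au\|^2 .
\end{aligned}\tag{4}
$$

For each client, $u_0=0$, $u_{k+1}=u_k-\alpha q_k$ and $u_K=-4\tilde q$. Telescoping $\|u_k\|^2$ gives

$$
2\,\mathbb A\langle q,u\rangle=-4\mathcal R+\alpha\,\mathbb A\|q\|^2 .
$$

Since $v$ does not depend on $k$,

$$
\mathbb A\|q\|^2=\mathcal R+\mathbb A\|q-\tilde q\|^2\le\mathcal R+\mathbb A\|G+u\|^2\le\mathcal R+2\mathcal G+2\mathcal S .
$$

Also $\mathbb AG=\mathbb Aq-\mathbb Au$, so $\|\mathbb AG\|^2\le3\mathcal R+\frac32\|\mathbb Au\|^2$. The last two terms of (4) therefore sum to at most $3\mathcal R+\frac32\mathcal S$.

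Using $\alpha\le\frac1{8\sigma}\le\frac18$, the second line of (4) is at most $\frac{\mathcal G}{4\sigma}-\frac{\mathcal S}4-\frac{7\mathcal R}8$. Choosing $y$ as in (3) yields

$$
\delta(z^+)^2+\mathbb A\|v^+\|^2\le\delta(z)^2+\mathbb A\|v\|^2+E-\frac{\mathcal G+\mathcal R}{4\sigma}-\nu\mathcal D-\frac{\mathcal R}4 .
$$

The vector $v^+=\tilde G-\tilde q+\mathbb Au$ has mean zero, so it is the centered version of $\tilde G-\tilde q$. Thus $\mathbb A\|v^+\|^2\le2(\mathcal G+\mathcal R)$. Likewise $z^+=\mathbb Ax-\mathbb Aq$, and convexity of $\delta$ gives $\delta(z^+)^2\le2(\mathcal D+\mathcal R)$. Therefore

$$
\Big(1+\min\Big\{\frac\nu2,\frac18\Big\}\Big)\delta(z^+)^2+\Big(1+\frac1{8\sigma}\Big)\mathbb A\|v^+\|^2\le\delta(z)^2+\mathbb A\|v\|^2+E. \tag{5}
$$

Let $W_r$ be the value of $\delta(z)^2+\mathbb A\|v\|^2$ at the start of round $r$. Initially, $h_i-h_i^*$ is the centered version of $f_i(z_0)-h_i^*$, whose norm is at most $\ell\,\delta(z_0)$ by (2). Hence $W_0\le2\delta(z_0)^2$.

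We have $(\sigma_{r+1}/\sigma_r)^2\le(1+\frac1{20\sigma_r})^2\le1+\frac1{8\sigma_r}$, so (5) gives $W_{r+1}\le W_r+E$ in every round. For $r\ge\lceil20(\sigma_*-1)\rceil$, it gives $(1+\frac1{10\sigma_*})W_{r+1}\le W_r+E$. Since $\ln(1+\frac1{10\sigma_*})\ge\frac1{11\sigma_*}$,

$$
W_r\le2\delta(z_0)^2e^{-(r-20\sigma_*)/(11\sigma_*)}+20\sigma_*E+10\sigma_*E .
$$

Finally, $2e^{20/11}<13$. ∎

### C.2 Proof of Lemma 2

In the present notation, (2) says that $\langle G,x-Px\rangle$ is at least $\frac\sigma\kappa\delta(x)^2$ and at least $\frac1\sigma\|G\|^2$.

**Case 1.** Take $y=Pz$. Then

$$
2\langle G,x-y\rangle\ge\frac\sigma\kappa\delta(x)^2+\frac{\|G\|^2}\sigma-2\Delta\|G\|\ge\frac\sigma\kappa\delta(x)^2+\frac{\|G\|^2}{2\sigma}-2\sigma\Delta^2 .
$$

Averaging gives (3).

**Case 2.** Take $y=Pz$ and $\lambda=1/(4\sqrt\sigma)\le1/4$. Since $\|Px-Pz\|\le\|u\|$,

$$
\begin{aligned}
2\langle G,x-y\rangle&\ge\frac{2(1-\lambda)}\sigma\|G\|^2+2\lambda\Big(\frac\sigma\kappa\delta(x)^2-\|G\|\|u\|\Big)\\
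&\ge\frac5{4\sigma}\|G\|^2+\frac{\sqrt\sigma}{2\kappa}\delta(x)^2-\frac14\|u\|^2 .
\end{aligned}
$$

Averaging gives (3).

**Case 3.** Define the solutions

$$
y_i=\frac1K\sum_{k<K}Px_{i,k},\qquad y=\frac9{10}Pz+\frac1{10n}\sum_jy_j .
$$

Lemma 6 and convexity give $\|z-y\|^2\le\delta(z)^2+\mathcal S/10$.

The second part of Lemma 6, with $x_{k+1}-x_k=-\alpha q_k$, gives $\mathbb A\langle q,Px-Pz\rangle\ge-2\mathcal R$. By nonexpansiveness of $P$, both $\mathbb A\|y_i-Pz\|^2$ and $\mathbb A\|Px-y_i\|^2$ are at most $\mathcal S$. Moreover, $Px-y_i$ has mean zero over $k$, while $v$ is constant in $k$. Hence

$$
\begin{aligned}
\mathbb A\langle G,Px-y_i\rangle&=\mathbb A\langle q,Px-Pz\rangle-\mathbb A\langle\tilde q,y_i-Pz\rangle-\mathbb A\langle u,Px-y_i\rangle\\
&\ge-\tfrac52\mathcal R-\tfrac32\mathcal S .
\end{aligned}
$$

Now expand $y$ in $\langle G,x-y\rangle$. For client $i$, the terms with $y_j$, $j\ne i$, are nonnegative by Assumption 2. Dropping them,

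$$
2\,\mathbb A\langle G,x-y\rangle\ge\frac{9\mathcal G}{5\sigma}+\frac1{5n}\Big(\frac\sigma\kappa\mathcal D-\frac52\mathcal R-\frac32\mathcal S\Big).
$$

For $n\ge2$, the total loss is at most $\frac14\mathcal R+(\frac3{20}+\frac1{10})\mathcal S=\frac14(\mathcal R+\mathcal S)$. This proves (3). ∎

### C.3 Proof of the Upper Bounds in Theorem 5

For (a), use Corollary 3 with $r=N-1$.

For (b), if $\kappa\Delta^2\ge D^2$, run GDA and apply Lemma 7. Otherwise let $r=\lfloor(N-1)/2\rfloor$, compute $z_r$ as in Corollary 4, and then run $r$ rounds of GDA. The error is at most

$$
\big(13D^2e^{-r/(11\sqrt\kappa)}+60\kappa\Delta^2\big)e^{-r/\kappa}. \qquad ∎
$$

## D Proofs of the Lower Bounds

### D.1 The Solution Set

Fix integers $m,B\ge1$, put $\theta=10^{-4}/m$, and choose one of three parameter pairs.

| Case | $a$ | $\eta$ | Setting |
|---|---|---|---|
| I | $0$ | $0$ | unique solution |
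| II | $1/32$ | $10^{-4}\min\{(n-1)/m,\ m^{-1/2}\}$ | Assumption 2 |
| III | $1/32$ | $10^{-4}$ | Assumption 1 |

Define

$$
H=\frac43(\eta^2+m\theta^2),\qquad\beta=\frac{4a\eta}{3(n-1)},\qquad\zeta_1=\frac\theta4+\frac{2a\eta}3,\qquad\zeta_2=\frac\theta4-\beta .
$$

In all cases, $\eta,\theta\le10^{-4}$ and $\eta^2+m\theta^2\le10^{-4}(\eta+\theta)$. It follows that

$$
\zeta_1\ge2H,\qquad\zeta_1+\beta\le\frac1{4\cdot66^2},\qquad66\sqrt H\le0.02. \tag{6}
$$

In Cases I and II we also have $\beta\le\theta/24$ and $\eta^2\le10^{-4}\theta$, so $\zeta_2\ge2H$.

Choose a unit vector $e\in\mathbb R^n$ and unit vectors $w_1,\dots,w_n\perp e$ that form a regular simplex. Thus $\sum_iw_i=0$, and $\langle w_i,w_{i'}\rangle=-1/(n-1)$ for $i\ne i'$.

A *stage* is the space $(\mathbb R^n)^{m+1}$. We write $w^{(t)}$ for the vector $w$ placed in its $t$-th slot. For $1\le t\le m$, set

$$
p=\sum_{t'\le m}e^{(t')},\qquad p_{t,i}=p+a\big(w_i^{(t)}+w_i^{(m+1)}\big),\qquad h_i^0=\eta\,w_i^{(m+1)}-\theta\sum_{t'\le m}w_i^{(t')} .
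$$

Let $\Sigma=\operatorname{conv}\{p_{t,i}\}$. The full space $\mathbb R^M$ consists of stages $k=0,\dots,B$, and we put

$$
Z^*=\prod_{k=0}^B2^{-k}\Sigma,\qquad h_i^*=(2^{-k}h_i^0)_{k=0}^B .
$$

Then $\sum_ih_i^*=0$, $\delta(0)\le1.2\sqrt m$ and $\operatorname{diam}Z^*\le1$.

Let $j=km+t$ with $0\le k<B$ and $1\le t\le m$. Define $V_{j,i}$ as the span of

- all stages before stage $k$,
- the first $t-1$ slots of stage $k$, and
- the vector $(e+w_i)^{(t)}$ in stage $k$.

For $J=Bm+1$, let $V_{J,i}=\mathbb R^M$. By construction,

$$
V_{j,i'}\subset V_{j+1,i}\qquad\text{for all clients } i,i'. \tag{7}
$$

When the client $i$ is fixed, $\Pi_j$ denotes the orthogonal projection onto $V_{j,i}$, and $h_j^\perp=(I-\Pi_j)h_i^*$.

**Lemma 8.** Let $j=km+t<J$, $s=2^{-k}$ and $y\in Z^*$.

(a) We have $\frac12s\sqrt m\le\|(I-\Pi_j)y\|\le1.2\,s\sqrt m$ and $\|h_j^\perp\|^2\le Hs^2$.

(b) We have $\langle h_j^\perp,y\rangle\ge\zeta_2s^2$. If stage $k$ of $y$ equals $sp_{t,i}$, then $\langle h_j^\perp,y\rangle\ge\zeta_1s^2$.

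(c) If $\|x-\Pi_jy\|\le\sqrt2\,s/25$, then stage $k$ of $Px$ equals $sp_{t,i}$, and slot $t$ of stage $k$ of $x$ has norm greater than $s/2$.

*Proof.* (a) Points of $\Sigma$ have squared norm in $[m,m+2a^2]$. The map $I-\Pi_j$ removes the stages before $k$ and leaves stage $k+1$ unchanged. The bounds follow from $\sum_{k'\ge k}4^{-k'}\le\frac43s^2$.

(b) Stage $k$ of $h_j^\perp/s$ equals

$$
\frac\theta2(e-w_i)^{(t)}-\theta\sum_{t<t'\le m}w_i^{(t')}+\eta\,w_i^{(m+1)} .
$$

Its inner product with $p$ is $\theta/2$. Its inner product with $p_{t',i'}-p$ is at least $-a\theta+a\eta\langle w_i,w_{i'}\rangle$. The vector $h_i^0$ obeys the latter bound too, and is orthogonal to $p$. The later stages have total weight at most $s^2/3$.

For every $y$, summing over stages therefore gives at least $s^2(\frac\theta2-\frac43a\theta-\beta)$. If stage $k$ of $y$ is $sp_{t,i}$, the sum is at least $s^2(\frac\theta2-\frac43a\theta+a\eta-\frac13a\eta)$. Since $\frac43a\le\frac14$, both claims follow.

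(c) Let $x'$ be stage $k$ of $x/s$, and let

$$
p'=\sum_{t'<t}e^{(t')}+\tfrac12(e+w_i)^{(t)}
$$

be the projection of $p$ in this stage. Then $\|x'-p'\|\le\sqrt2/25+\sqrt2a\le1/8$. In particular, slot $t$ of $x'$ has norm at least $1/\sqrt2-1/8>1/2$.

For $(t',i')\ne(t,i)$, we have $p_{t,i}-p_{t',i'}=ab$, where

$$
b=w_i^{(t)}+w_i^{(m+1)}-w_{i'}^{(t')}-w_{i'}^{(m+1)} .
$$

Here $\|b\|\le2\sqrt2$ and $\langle p'-p,b\rangle\ge1/2$. Therefore

$$
\langle x'-p_{t,i},b\rangle\ge\tfrac12-2\sqrt2\big(\tfrac18+\sqrt2a\big)>0 .
$$

Thus $p_{t,i}$ is the projection of $x'$ onto $\Sigma$. Since $P$ acts stage by stage, the claim follows. ∎

### D.2 The Client Operators

Fix a client $i$ and set $f_i=h_i^*$ on $Z^*$. For $x\notin Z^*$ and $1\le j\le J$, define

$$
\rho=\frac{\delta(x)}{32\sqrt m},\qquad R_j=\|(I-\Pi_j)x\|,\qquad g_j=\Pi_jx-\operatorname{proj}_{\Pi_jZ^*}(\Pi_jx).
$$

Let $\hat g_j$ be the projection of $g_j$ onto the ball of radius $\rho$ about the origin. Put

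$$
\pi_0=1,\qquad\pi_j=\min\{1,R_j^2/\rho^2\},\qquad\omega_j=\pi_{j-1}-\pi_j .
$$

The weights $\omega_j$ are nonnegative and sum to one. The client operator is

$$
f_i(x)=\sum_{j=1}^J\omega_j\,(\Pi_jh_i^*+\hat g_j). \tag{8}
$$

**Lemma 9.** Each $f_i$ is 7-Lipschitz and maps every $V_{j,i}$ into itself. The solution set of (1) is $Z^*$. Assumption 1 holds with $\ell=2$ and $\mu=\mu_0:=\zeta_1/(4m)$. In Cases I and II, Assumption 2 holds as well.

*Proof.* **Invariance.** Let $x\in V_{j,i}$ with $j<J$. Then $x\notin Z^*$ by Lemma 8(a), and $\omega_l=0$ for $l>j$. All remaining terms of (8) lie in $V_{j,i}$.

**Active terms.** Fix $x\notin Z^*$, and let $j$ be the first index with $R_j<\rho$. Only indices $l\ge j$ have positive weight, and

$$
f_i(x)-h_i^*=\sum_{l\ge j}\omega_l(\hat g_l-h_l^\perp).
$$

For $y\in Z^*$, the projection inequality gives $\langle g_l,x-y\rangle\ge\|g_l\|^2$. Hence

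$$
\langle\hat g_l,x-y\rangle\ge\|\hat g_l\|^2. \tag{9}
$$

If $j=J$, then $f_i(x)-h_i^*=\hat g_J$ has norm $\rho$, and (9) gives all the required inequalities.

Suppose now that $j=km+t<J$, and let $s=2^{-k}$. Lemma 8(a) gives $32\sqrt m\,\rho=\delta(x)\ge\frac12s\sqrt m-\rho$, so

$$
s\le66\rho. \tag{10}
$$

Call an index $l\ge j$ *short* if $\|g_l\|<\rho$. We claim that only $j$ can be short.

Let $l$ be short. Then $l<J$, because $\|g_J\|=\delta(x)>\rho$. Let $s'$ be the scale of its stage. Some $y\in Z^*$ satisfies $\|x-\Pi_ly\|^2=\|g_l\|^2+R_l^2<2\rho^2$. By Lemma 8(a),

$$
32\sqrt m\,\rho\le\sqrt2\rho+1.2\,s'\sqrt m,
$$

so $\rho\le s'/25$ and Lemma 8(c) applies. If $l>j$, the slot in that lemma is orthogonal to $V_{l-1,i}$. This gives $R_{l-1}>s'/2>\rho$, contradicting $R_{l-1}\le R_j<\rho$.

This proves the claim. It also shows that if $j$ is short, then $s\ge25\rho$ and stage $k$ of $Px$ is $sp_{t,i}$.

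**The inequalities.** Let $Q=\sum_l\omega_l\|\hat g_l\|^2$. The indices $l>j$ are not short and have total weight $R_j^2/\rho^2$, so $Q\ge R_j^2$.

Take either $y=Px$ and $\zeta=\zeta_1$, or, in Cases I and II, any $y\in Z^*$ and $\zeta=\zeta_2$. In both situations $\zeta\ge2H$, and

$$
\langle h_l^\perp,y\rangle\ge\zeta s^2-\tfrac14\|\hat g_l\|^2\qquad\text{for all } l\ge j. \tag{11}
$$

For a short index, (11) follows from Lemma 8(b). For any other index, the left side is at least $-\beta s^2$ by Lemma 8(b), or is zero if $l=J$. Meanwhile $\frac14\|\hat g_l\|^2=\frac14\rho^2\ge(\zeta+\beta)s^2$ by (6) and (10).

We also have

$$
|\langle h_l^\perp,x\rangle|\le\sqrt H\,sR_j\le Hs^2+Q/4 .
$$

Combining this with (9) and (11),

$$
\langle f_i(x)-h_i^*,x-y\rangle\ge\tfrac12Q+(\zeta-H)s^2\ge\tfrac12(Q+\zeta s^2). \tag{12}
$$

Since $\hat g_l\perp h_l^\perp$, Jensen's inequality gives $\|f_i(x)-h_i^*\|^2\le Q+Hs^2$. Thus (12) proves star-cocoercivity around $y$ with constant 2.

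Next, either $Q=\rho^2$ or $s\ge25\rho$. As $625\zeta_1\le1$, inequality (12) with $y=Px$ gives

$$
\langle f_i(x)-h_i^*,x-Px\rangle\ge\frac{625}2\zeta_1\rho^2\ge\frac{\zeta_1}{4m}\delta(x)^2 .
$$

Averaging over clients shows that $F(x)\ne0$. Hence the solution set is exactly $Z^*$.

**Lipschitz continuity.** Outside $Z^*$, all quantities above are locally Lipschitz. Differentiate along a unit-speed line, at a point where the derivatives exist.

We have $|\dot\rho|\le\frac1{32}$, and each $g_l$ is nonexpansive, so each $\hat g_l$ has speed at most $\frac{33}{32}$. For $l<j$, the function $\pi_l$ is at its maximum, so $\dot\omega_l=0$.

Let $\chi=(I-\Pi_j)x/\rho$. Then $\|\chi\|<1$ and $\|\dot\chi\|\le\frac{33}{32\rho}$. For $l>j$ we have $\omega_l=\|(\Pi_l-\Pi_{l-1})\chi\|^2$. Since the weights sum to one,

$$
\sum_l|\dot\omega_l|\le2\sum_{l>j}|\dot\omega_l|\le4\|\chi\|\|\dot\chi\|\le\frac{33}{8\rho} .
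$$

By (6) and (10), $\|\hat g_l-h_l^\perp\|\le1.02\rho$ for $l\ge j$. So $f_i$ has speed at most $1.02\cdot\frac{33}8+\frac{33}{32}<7$. The same bound gives $\|f_i(x)-h_i^*\|\le1.02\rho$, so $f_i$ is continuous at $Z^*$. It is therefore globally 7-Lipschitz. ∎

### D.3 Arbitrary Randomized Algorithms

**Lemma 10.** Let $B=\lceil N/m\rceil$. For every $N$-round algorithm, there are a dimension $d$, a linear isometry $U:\mathbb R^M\to\mathbb R^d$, and 17-Lipschitz operators on $\mathbb R^d$ with the following properties. Their solution set is $UZ^*$, they satisfy the same assumptions as in Lemma 9 with $(\mu,\ell)=(\mu_0/2,17)$, and

$$
\mathbb E\,\delta(\hat z)^2\ge\frac m{32}\,4^{-N/m} .
$$

*Proof.* In this proof, $\delta$ is the distance to $UZ^*$. Let $V$ be the span of stages $0,\dots,B-1$. It contains $V_{j,i}$ for all $j\le N$, and its distance to $Z^*$ is at least $\delta_0:=2^{-B}\sqrt m$.

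**The operators.** Write $\varphi_i=f_i-\mathrm{id}$, which is 8-Lipschitz. The operator

$$
\bar f_i(x)=x+U\varphi_i(U^\top x)
$$

is the direct sum of $f_i$ and an identity map. It therefore satisfies the inequalities of Lemma 9 with the same constants.

For each client, choose an orthonormal basis of $\mathbb R^M$ in which all the $V_{j,i}$ are coordinate subspaces. Let $\Psi_i(\cdot\,;\vartheta)$ be coordinatewise soft thresholding at level $\vartheta$ in this basis. For small $\xi>0$, define

$$
\vartheta(x)=\xi(1+\|x\|)\min\{1,(4\delta(x)/\delta_0-1)_+\},\qquad
\hat f_i(x)=x+U\varphi_i\big(\Psi_i(U^\top x;\vartheta(x))\big).
$$

The implicit constants below depend on the construction, but not on $U$, $d$ or $\xi$.

Since $Z^*$ is bounded, $\vartheta$ is $O(\xi)$-Lipschitz. For small $\xi$, the map $x\mapsto\Psi_i(U^\top x;\vartheta(x))$ is then 2-Lipschitz, so $\hat f_i$ is 17-Lipschitz.

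Where $\delta(x)\le\delta_0/4$, we have $\hat f_i=\bar f_i$. Elsewhere, $1+\|x\|$ and $\|x-y\|$ are $O(\delta(x))$, uniformly over solutions $y$. In that region,

$$
\|\hat f_i(x)-\bar f_i(x)\|\le8\sqrt M\,\vartheta(x)=O(\xi)\,\delta(x),\qquad\|\bar f_i(x)-Uh_i^*\|\ge\mu_0\delta(x).
$$

The inner products in the assumptions thus change by $O(\xi)\delta(x)^2$, and the squared norms change by a factor $1+O(\xi)$. For small $\xi$, the inequalities hold with $(\mu_0/2,17)$, and the solution set remains $UZ^*$.

Decrease $\xi$ further so that

$$
\operatorname{dist}(U^\top x,V)\le\xi\|x\|\quad\Longrightarrow\quad\delta(x)\ge\delta_0/2. \tag{13}
$$

This is possible because the hypothesis implies $\delta(x)\ge\delta_0-\xi\big(\delta(x)+\max_{y\in Z^*}\|y\|\big)$.

**A simulated run.** Draw $U$ uniformly among linear isometries, and fix the algorithm's random seed. Run the algorithm with simulated answers: in round $j$, a query $x$ by client $i$ receives

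$$
x+U\varphi_i\big(\Psi_i(\Pi_jU^\top x;\ \xi(1+\|x\|))\big).
$$

By invariance, this answer depends only on $x$ and on the restriction of $U$ to $V_{j,i}$. By (7) and induction, every query of client $i$ in round $j$ is determined by that restriction.

Conditionally on the restriction, $U$ maps each remaining basis vector to a uniform unit vector in a subspace of dimension at least $d-M$. Markov's inequality gives

$$
\Pr\big[\|(I-\Pi_j)U^\top x\|>\xi\|x\|\big]\le\frac M{\xi^2(d-M)} .
$$

The same estimate holds for the output, with $V$ in place of $V_{j,i}$. Take $d\ge M+2M(nNT+1)/\xi^2$. With probability at least $1/2$, none of these events occurs.

In that case, (13) gives $\vartheta(x)=\xi(1+\|x\|)$ at every query, and thresholding removes all coordinates outside $V_{j,i}$. Every simulated answer therefore equals $\hat f_i(x)$, so the simulated and actual runs coincide. By (13) again, $\delta(\hat z)\ge\delta_0/2$.

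Averaged over $U$ and the seed, the error is at least $\delta_0^2/8\ge\frac m{32}4^{-N/m}$. Some fixed $U$ attains this bound. ∎

### D.4 Proof of the Lower Bounds in Theorem 5

In Cases I, II and III, respectively, $\mu_0$ is at least $10^{-7}$ times

$$
m^{-2},\qquad\min\{nm^{-2},m^{-3/2}\},\qquad m^{-1} .
$$

Correspondingly, take

$$
m=\lfloor c_0\sqrt\kappa\rfloor,\qquad m=\big\lfloor c_0\min\{\sqrt{n\kappa},\kappa^{2/3}\}\big\rfloor,\qquad m=\lfloor c_0\kappa\rfloor .
$$

A sufficiently small absolute constant $c_0$ ensures $\mu_0\ge34/\kappa$. A sufficiently large $\kappa_0$ ensures $m\ge1$.

For $\Lambda>0$, apply Lemma 10 to the correspondingly rescaled algorithm, and use the operators

$$
x\mapsto\frac{\ell\Lambda}{17}\,\hat f_i(x/\Lambda).
$$

They are $\ell$-Lipschitz and satisfy the relevant assumption with constants $(\mu,\ell)$. Their solution set is a polytope of diameter at most $\Lambda$, and it is a singleton in Case I. The initial distance is at most $1.2\Lambda\sqrt m$, and

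$$
\mathbb E\,\delta(\hat z)^2\ge\frac{\Lambda^2m}{32}\,4^{-N/m} .
$$

Taking $\Lambda=D/(1.2\sqrt m)$ in Case II proves (a). The same choice in Case I gives the first term of (b).

For $\Delta>0$, taking $\Lambda=\min\{D/(1.2\sqrt m),\Delta\}$ in Case III gives the second term of (b). For $\Delta=0$, that term vanishes. The larger of the two bounds is at least half their sum, which proves (b). ∎
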